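# Strategyproof Fair Representation in Every Metric Space, with Neighborhoods of O(n/k) Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to choose $k$ reps (representatives) among $n$ agents who may lie about their locations. For every metric space and every $\varepsilon>0$, we give a mechanism that is strategyproof in expectation and fair in every outcome: each agent has a rep within $3+\varepsilon$ times the radius that contains $O_\varepsilon(n/k)$ agents around her. Loads are balanced up to a constant factor. Exact quotas on one public property can also be met, with neighborhoods measured within each group. In general metric spaces the ratio 3 cannot be lowered, even for neighborhoods holding any fixed fraction below 1 of the population, whereas ratio 2 is attainable when incentives are ignored. Deterministic strategyproof mechanisms guarantee no finite ratio, even for neighborhoods of $n-k$ agents.

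## KEYWORDS

Facility Location; Individual Fairness; Strategyproofness; Choosing Representatives

## 1 INTRODUCTION

A set of reps is fair, in the sense of Jung, Kannan and Lutz [11], if every agent has a rep at a distance comparable to the radius of her neighborhood. Sternbach and Cohen [19] combined this requirement with quotas on a sensitive property, and with the wish that reps resemble their communities. They left open what can be achieved when agents lie, and whether loads can be balanced as well. The first question is difficult because an agent's entitlement depends on the reports of those around her.

*Example 1.1.* A county draws its committee by lot. It then repairs the draw if some resident has no rep within three times the radius containing $m$ residents, where $m$ is a fixed multiple of $n/k$. A village has $m-1$ residents, and a farmer lives one mile away. Everyone else lives in a city three miles from both.

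If the farmer is honest, a committee of city dwellers needs no repair, and it is drawn with constant probability. When $n/k$ is large, her expected distance to a rep therefore exceeds one mile. If she gives a village address, the village's radius drops to zero, and she is sure to have a rep one mile away. The draw alone gives her no reason to lie, but the repair does. ◻

Algorithms for individually fair facility location [4, 7, 11, 15, 19] and proportionally fair clustering [6, 12] take locations as given. Ebadian and Micha [8] show that a uniformly drawn panel can be arbitrarily unrepresentative. They give a lottery that is representative in every outcome, again with known locations. On the line, choosing every $\lceil n/k\rceil$-th report is fair, and it is strategyproof because it is a percentile rule [20]. Strategyproof proportionality for one facility on the line is studied in [1], and an impossibility for anonymous rules in Euclidean space appears in [2].

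Strategyproof mechanisms for several facilities have mostly been judged by social cost. Examples are two facilities in any metric [14], three on the line [3], and any number when chosen agents can be forced to use their own facility [10]. Such bounds do not protect individual neighborhoods. To our knowledge, no earlier strategyproof mechanism for general metric spaces guarantees any finite ratio for neighborhoods of $O(n/k)$ agents.

We borrow several ideas. Paying for an insensitive mechanism with a strictly truthful one is due to Nissim, Smorodinsky and Tennenholtz [18]. Their mechanism restricts how agents may react to the outcome, and ours does not. Our stability estimate is in the spirit of Lipschitz algorithms [13]. We also use greedy selection of disjoint balls [11], and averaged neighbor distances as in [5]. Enlarging the entitled groups by a constant factor is a form of resource augmentation, as in [12].

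## 2 CONTRIBUTIONS

Agents $1,\dots,n$ report points $x_1,\dots,x_n$ of a public metric space $(X,d)$. A *mechanism* maps this profile to a distribution over sets $S$ of exactly $k$ agents, who serve at their reported points. An agent whose true location is $x$ has cost $d(x,S)$. The mechanism is *strategyproof* if no agent can lower her expected cost by lying, whatever the others report.

For $z\in X$, let $R_j(z)$ be the distance from $z$ to its $j$-th nearest report. A mechanism is *$\alpha$-fair at size $m$* if every set it can return satisfies $d(x_i,S)\le\alpha R_m(x_i)$ for all $i$. Increasing $m$ weakens this requirement. The definition in [11] has $m=\lceil n/k\rceil$, where $\alpha=2$ is attainable without strategyproofness.

**Theorem 2.1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For every metric space and all $1\le k\le n$, put $m=\min\{n,\lceil Cn/k\rceil\}$. There is a strategyproof mechanism such that, in every outcome $S$:*

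1. *$d(z,S)\le(3+\varepsilon)R_m(z)$ for all $z\in X$;*
2. *the agents can be assigned to reps so that each rep receives at most $m$ agents, and each agent $i$ is within $4(3+\varepsilon)R_m(x_i)$ of her rep.*

*The mechanism is also strategyproof for the cost $\min\{\omega,d(x,S)\}$, for every $\omega\ge0$.*

Group guarantees follow. Given $m$ agents and a point $z$, apply Item 1 at $z$. The member $i$ farthest from $z$ then has $d(x_i,S)\le(4+\varepsilon)d(x_i,z)$. This is proportional fairness [6] for coalitions of size $m$. By Item 2, any $\ell m$ agents of diameter $D$ have $\ell$ distinct reps within $O(D)$.

Now let each agent have a public property value, and let $n_c$ agents have value $c$. An *equity constraint* $\mathcal E$ requires exactly $\mathcal E(c)$ reps with value $c$ [19]. Write $R^c_j$ for radii that count only agents with value $c$.

**Theorem 2.2.** *Suppose $1\le\mathcal E(c)\le n_c$ for all $c$, and put $m_c=\min\{n_c,\lceil Cn_c/\mathcal E(c)\rceil\}$. There is a strategyproof mechanism whose every outcome $S$ satisfies $\mathcal E$ and the following:*

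1. *for all $z$ and $c$, some rep with value $c$ is within $(3+\varepsilon)R^c_{m_c}(z)$ of $z$; in particular, $d(z,S)\le(3+\varepsilon)R_{\sum_c m_c}(z)$;*
2. *each agent $i$ with value $c$ can be assigned to a rep with value $c$ within $4(3+\varepsilon)R^c_{m_c}(x_i)$, with at most $m_c$ agents per rep.*

*Proof.* Run the mechanism of Theorem 2.1 independently in each group. Given the reps of the other groups, an agent's cost has the form $\min\{\omega,d(x,S_c)\}$, where $S_c$ is the set chosen in her own group. A ball with $\sum_c m_c$ agents contains $m_c$ agents of some value $c$. ◻

In the communities of Item 2, every agent shares her rep's value, so the representativeness index of [19] is 1. Our last theorem shows the need for the ratio 3, for randomization, and for public property values.

**Theorem 2.3.**

1. *Fix $k$, $\alpha<3$ and $0<\gamma<1$. For all large $n$, there is a finite metric space in which no strategyproof mechanism is $\alpha$-fair at size $\lceil(1-\gamma)n\rceil$.*
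2. *For all $k<n$ and all $\alpha$, there is a finite metric space in which no deterministic strategyproof mechanism is $\alpha$-fair at size $n-k$.*
3. *Let $n\ge4$ agents at mutual distance 1 each report one of two property values. No strategyproof mechanism chooses one rep of each reported value whenever both are reported.*

Item 2 is tight, since any fixed $k$ agents are 1-fair at size $n-k+1$. We prove Theorem 2.1 in Sections 2.1–2.4 and Theorem 2.3 in Section 2.5.

### 2.1 The Mechanism

We first choose a small set $T$ that is always fair and that one report can rarely change. A second set $U$ balances the loads. The remaining seats are filled by lot. A liar wastes her chance in this lottery, and we show that this outweighs her influence on $T$ and $U$.

**Conventions.** Assume $\varepsilon\le1/10$. We prove the ratio $3+12\varepsilon$, which suffices after rescaling. Put
$$q=\lceil C_0n/k\rceil,\qquad Q=11q,\qquad C=200C_0,\qquad \beta=1500,\qquad \Gamma=3000/\varepsilon,$$
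where $C_0$ is large. *Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$, and never on $C_0$.* If $n<100q$, then $m=n$ and a uniform lottery proves the theorem. So assume $n\ge100q$, which gives $m\ge100q$.

We may assume that different agents report different points. In general, let agent $j$ report $(x_j,j)\in X\times[n]$, and add $\zeta>0$ to distances between points with different indices. Mechanisms form a compact product of simplices, so we can take a cluster point as $\zeta\to0$. Each incentive inequality passes to the limit. A set with positive limiting probability is returned for arbitrarily small $\zeta$, so it satisfies Items 1 and 2.

We identify agents with their reports when measuring distances. Let
$$K(v)=\min\{1,(2-v)^+\},\qquad \psi(v)=\min\{1,(v-1)^+/\varepsilon\},$$
and let $\operatorname{avg}_a$ denote the average over the $q$ indices $aq<j\le(a+1)q$.

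**Step 1: seeds.** Draw a uniform set $A$ of $\lfloor n/(2Q)\rfloor$ agents. Define truncated radii
$$r_j(z)=\min\{R_j(z),\,d(z,A)/4\},\qquad g(z)=\operatorname{avg}_8 r_j(z).$$
The functions $R_j$, $r_j$ and $g$ are 1-Lipschitz.

**Step 2: enclaves.** An agent $y$ is *secluded* if $r_{16q}(y)>5g(y)$. Her *core* is the set of agents within $g(y)$ of her. It has more than $8q$ members, while fewer than $16q$ agents lie within $5g(y)$ of her.

Having intersecting cores is an equivalence relation on secluded agents. Indeed, in a chain of three, all three cores lie within $5g$ of the agent with largest $g$, so any two of them meet. We call the classes *enclaves*.

In each enclave, let $\tau$ be the least value with $\sum_yK(g(y)/\tau)=Q$, summing over its members. If there is none, let $\tau=\infty$. Put
$$b_y=K(g(y)/\tau),\qquad e(y)=\operatorname{avg}_{14}K\big(40g(y)/r_j(y)\big).$$
Independently, each enclave *nominates* at most one member, choosing $y$ with probability $b_y/Q$. It then *confirms* her with probability $e(y)$. The formula gives $e(y)=0$ for non-seeds who are not secluded, and we set $e=0$ for seeds.

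**Step 3: races.** Run an independent race at each level $\lambda\in(1+\varepsilon)^{\mathbb Z}$. For $z\in X$, put
$$u(z)=\operatorname{avg}_{13}\psi\big(R_j(z)/\lambda\big)+\sup_{d(z,z')\le(1+2\varepsilon)\lambda}\operatorname{avg}_{11}K\big(\Gamma R_j(z')/\lambda\big).$$
A point is *open* while no seed and no winner of this race lies within $(3+8\varepsilon)\lambda$ of it. Each agent has a clock that rings once, at an independent exponential time of rate $1/q$. A *witness* for $y$ at time $t$ is an open point $z$ with
$$u(z)+\psi\big(d(z,y)/\lambda-\varepsilon\big)<\frac1{1+t}.\tag{1}$$
An agent wins if she has a witness when her clock rings.

Let $T$ consist of the seeds, the confirmed nominees and the winners.

**Step 4: blocks.** Each $y\notin T$ draws an independent *key*, uniform in $[d(y,T),2d(y,T)]$. Her *label* is the lowest-indexed member of $T$ whose distance from her is at most her key. Sort these agents by label, and then by key.

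Cut the list into $\lfloor(n-|T|)/(2Q)\rfloor$ consecutive blocks whose sizes are nonincreasing and differ by at most one. Let $U$ contain one uniform, independent member of each block.

**Step 5: lottery.** Complete $T\cup U$ to a set $S$ of size $k$, uniformly at random.

### 2.2 Fairness and Load

Call $z$ a *possible witness* for $y$ if the left side of (1) is below 1. Its *members* are the agents within $(1+\varepsilon)\lambda$ of it. The definitions give three facts.

- **(W1)** A possible witness $z$ for $y$ is within $(1+2\varepsilon)\lambda$ of $y$ and has more than $13q$ members. Every point within $(1+2\varepsilon)\lambda$ of $z$ has $\lambda/\Gamma<R_{12q}<3\lambda$. Hence each agent has a possible witness, or is a member of one, at only $O(1)$ levels.
- **(W2)** A witness at time $t$ is a witness for all its members at all times up to $t$. Since it is still open, none of them has rung earlier.
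- **(W3)** Fix a ball of radius at most $\varepsilon\lambda$, and consider the possible witnesses of the agents in it. A win by a member of one of them closes all of them, since the distances involved are at most $(3+7\varepsilon)\lambda$.

**Lemma 2.4.** *In every outcome, $|T|=O(n/q)$, and every $z\in X$ satisfies*
$$d(z,T)\le\beta R_Q(z),\qquad d(z,T)\le(3+12\varepsilon)R_{14q}(z).$$

*Proof.* Cores from different enclaves are disjoint. The witnesses used by two winners of one race are more than $(2+6\varepsilon)\lambda$ apart, so they have no common member. With (W1), this bounds $|T|$.

If $u(z)=0$ at level $\lambda$, then
$$d(z,T)\le(3+8\varepsilon)\lambda.\tag{2}$$
Otherwise $z$ would stay open forever, and its first member to ring would win.

For the first distance bound, repeatedly replace $z$ by a point within $300R_Q(z)$ whose radius $R_Q$ is less than half as large, as long as one exists. This ends, because the reports are distinct. The total movement is at most 600 times the initial radius. Let $z$ be the final point and $\rho=R_Q(z)$. It suffices to show $d(z,T)\le900\rho$.

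If $R_{14q}(z)\le200\rho$, take a level $\lambda\in[200\rho,220\rho]$. Every point within $(1+2\varepsilon)\lambda$ of $z$ has $R_Q\ge\rho/2\ge2\lambda/\Gamma$. Thus $u(z)=0$, and (2) applies. If $d(z,A)\le800\rho$, we are also done.

Otherwise $r_{14q}(z)>200\rho$. The at least $Q$ agents within $\rho$ of $z$ have $g\le2\rho$ and are secluded. Their cores lie within $3\rho$ of $z$, so they belong to one enclave. This enclave has $\tau\le2\rho$, and so it surely nominates an agent with $g<4\rho$. She is within $7\rho$ of $z$, so she has $r_{14q}>193\rho$ and is surely confirmed.

For the second bound, take a level with $R_{14q}(z)\le\lambda<(1+\varepsilon)R_{14q}(z)$. If $u(z)=0$, use (2). Otherwise some $z'$ within $(1+2\varepsilon)\lambda$ of $z$ has $R_Q(z')<2\lambda/\Gamma$. The first bound then gives $d(z',T)\le\lambda$. ◻

Thus $|T\cup U|=O(n/q)$, which is at most $k/4$ when $C_0$ is large. So the mechanism is well defined, blocks have between $2Q$ and $4Q$ agents, and Item 1 of Theorem 2.1 holds.

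For Item 2, assign each rep to herself, and consider any other agent $y$. If there is a block just before hers and all its agents have her label, assign her to its member of $U$. That member's key is at most hers, so their distance is at most $4d(y,T)$. Otherwise assign $y$ to her label. A label receives agents only from the first two blocks in which it occurs. Every load is therefore at most $8Q+1\le m$.

### 2.3 The Influence of One Report

Fix an agent $i$, her true location $x$, a misreport $x'$, and the other reports. Primes refer to the profile with the misreport. Let $N(s)$ count the agents within $s$ of $x$ in the truthful profile, including $i$. Put
$$\delta=d(x,x'),\qquad Y=d(x,T),\qquad p(s)=(1-N(s)/Q)^+ .$$

**Lemma 2.5.** *The sets of agents $T$ and $T'$ can be coupled so that the event $Z=\{i\notin T,\ T\ne T'\}$ satisfies, for every $\omega>0$,*
$$\mathbb E\big[\mathbf 1_Z\min\{\omega,Y\}\big]=O(1/q)\cdot\mathbb E\min\{\omega,\delta,Y\}.$$

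A bound on $\Pr[Z]$ alone would not suffice, since most of the agent's cost may come from a rare event. Part (d) of the proof handles this case.

*Proof.* We compare both sides with $J=\int_0^{\min\{\omega,\delta\}}p(s)\,ds$.

**(a) The expectation on the right is $\Omega(J)$.** Let $s\le\varepsilon R_Q(x)/4$, and consider the fewer than $Q$ agents within $s$ of $x$. The seeds miss them with probability at least $1/2$. Given the seeds, the enclaves miss them with probability at least $p(s)$.

Suppose one of them has a possible witness at level $\lambda$. Then (W1) gives $s\le\varepsilon\lambda$ and $\lambda=\Theta(R_{12q}(x))$, so only $O(1)$ races matter. While one of them has a witness, at least $2q$ members of that witness lie outside the ball. By (W2) and (W3), any of these would win on ringing and end the chances of everyone in the ball. Each race therefore misses the ball with probability at least $2/13$.

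The races and enclaves are independent given $A$, so $\Pr[Y>s]=\Omega(p(s))$. Since $p$ is nonincreasing and vanishes from $R_Q(x)$ on, integration proves (a).

**(b) Preliminaries and races.** Use the same seeds in both profiles. If $i\in A$, then $Z$ fails, so condition on a set $A$ not containing $i$. Put
$$r=r_Q(x),\qquad\eta=\min\{1,\delta/r\}.$$
Call $y\ne i$ *exposed* if she is closer to $x$ than every seed is, or closer to $x'$ than every seed is. Let $M$ count the exposed agents. In a fixed order, the expected number of agents before the first seed is $O(q)$. Hence $\mathbb E[M\mid i\notin A]=O(q)$.

Changing one entry of a list moves its order statistics in a common direction, each by at most one rank. Those that change lie between the old and the new entry. So for every monotone $\phi$,
$$\sum_j\big|\phi(R'_j(z))-\phi(R_j(z))\big|=\big|\phi(d(z,x'))-\phi(d(z,x))\big|,\tag{3}$$
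and
$$|g(z)-g'(z)|\le\min\{\delta,\ r_{9q+1}(z)-r_{8q}(z)\}/q.\tag{4}$$
If $y\neq i$ and $r_j(y)\ne r'_j(y)$, then $d(y,\{x,x'\})\le\min\{r_j(y),r_j'(y)\}<d(y,A)/4$. In particular, $y$ is exposed. We will also use the implication
$$d(z,\{x,x'\})=O(s)\ \text{ and }\ r_Q(z)=O(s)\quad\Longrightarrow\quad\min\{1,\delta/s\}=O(\eta),\tag{5}$$
which holds because its premise gives $r\le O(s)+\delta$.

Run a race in both profiles with the same clocks. Stop when $i$ wins in both, or when some agent *splits*, meaning that she wins in exactly one. Until then, the open points are the same. If nobody splits, either the winners agree or $i\in T$.

Let $\Delta_y$ be the supremum, over initially open $z$, of the difference between the two profiles in the left side of (1), with both values capped at 1. We claim that $y$ splits with probability $O(\Delta_y/q)$.

Delete her clock, which changes nothing before it rings. Let $L$ be the last time at which this process is running and $y$ has a witness in either profile. While she has one in a given profile, (W2) supplies at least $q$ members, other than $i$ and $y$, who have not rung. A ring by any of them either stops the process or, by (W3), closes all her possible witnesses in that profile. Hence $\Pr[L>t]\le2e^{-t}$.

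Let $v(t)$ be the infimum of the truthful left side of (1) over open points, capped at 1. It is nondecreasing. A split at time $t$ requires $t\le L$ and $|v(t)-1/(1+t)|\le\Delta_y$. Such times lie in an interval of length at most $2\Delta_y(1+L)^2$. Her clock is independent of this interval and has density at most $1/q$, which proves the claim.

Suppose $y\ne i$ and $\Delta_y>0$. Then $u$ changes at an initially open point that is a possible witness for $y$ in some profile. By (3), one of $x,x'$ lies within $(1+3\varepsilon)\lambda$ of that point. This report is within $(2+5\varepsilon)\lambda$ of $y$ and farther than that from all seeds, so $y$ is exposed. Moreover, (3), (W1) and (5) give
$$\Delta_y=O(\min\{1,\delta/\lambda\}/q)=O(\eta/q).$$
Likewise, $\Delta_i=O(\eta)$. Each agent matters at $O(1)$ levels, so the probability of a split in any race is $O(\pi\eta)$, where
$$\pi=(1+M/q)/q.$$

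**(c) Enclaves.** We first show
$$|e(y)-e'(y)|=O(\eta/q)\quad(y\ne i),\qquad |e(i)-e'(i)|=O(\eta).\tag{6}$$
For $y\ne i$, the difference is zero unless $y$ is exposed. Replace $g$ by $g'$ first. By (4), this changes $e(y)$ by $O(\min\{1,\delta/r_Q(y)\}/q)$. If $g(y)$ changes at all, (5) applies with $s=r_Q(y)$.

Next replace the radii in the average defining $e(y)$. Let $s$ be the smallest old or new value among those that change. The function $v\mapsto K(40g'(y)/v)$ is monotone, lies in $[0,1]$, and has slope at most $2/v$. By (3), the change is at most $\min\{1,2\delta/s\}/q$. Since $s\ge r_Q(y)$ and $s\geq d(y,\{x,x'\})$, (5) applies again.

For $i$, we may assume $\delta<r/4$. Her radii and her value of $g$ move by at most $2\delta$, and the radii in $e(i)$ stay above $r/2$. This completes (6).

Next we match the enclaves of the two profiles. Delete $i$ from all cores, which leaves at least $8q$ agents in each. The argument in Step 2 now gives an equivalence relation on the secluded reports of both profiles together. Within each profile it is the original relation.

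Fix a class. If it has no report with $e>0$, it confirms nobody in either profile. Otherwise let $y^*$ have the largest $g$ among its reports with $e>0$. Put $\kappa=r_{15q}(y^*)/20$, computed in the profile of $y^*$. All reports of the class with $e>0$ have $g<\kappa$. In both profiles,
$$r_Q(y^*)\le20\kappa\le r_{16q}(y^*).$$
Consequently, a report with $g<2\kappa$ belongs to the class if it is within $4\kappa$ of $y^*$: it is secluded, and its core meets that of $y^*$ by counting. Conversely, if it belongs to the class, it is within $3\kappa$ of $y^*$.

Replace $\tau$ and $\tau'$ by their minima with $\kappa$, and update $b$ and $b'$. This does not change the distribution of the confirmed agent. Now $\sum b\le Q$, with equality if $\tau<\kappa$, and the same holds for $b'$.

Let $f_y=K(g'(y)/\tau)$ for members of the primed enclave, and extend $b,b',f$ by zero. The vectors $f$ and $b'$ are comparable:
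$$\tau'>\tau\ \Rightarrow\ b'\ge f,\ \ \textstyle\sum b'\le\sum b;\qquad\quad \tau'<\tau\ \Rightarrow\ b'\le f,\ \ \sum b'\ge\sum b.\tag{7}$$
Hence $\|b-b'\|_1\le2\|b-f\|_1$.

A report $y$ with $b_y>0$ or $f_y>0$ has $r_Q(y)\le23\tau$. For $\tau=\kappa$, this follows from $d(y,y^*)\le3\kappa$. For $\tau<\kappa$, at least $Q$ truthful members have $g<2\tau$, and all are within $4\tau$ of $y$.

For $y\neq i$, the membership criterion gives $|b_y-f_y|\le|g(y)-g'(y)|/\tau$. By (4) and (5), $|b_y-f_y|=O(\eta/q)$, and it is zero unless $y$ is exposed.

Agent $i$ has $b_i>0$ or $f_i>0$ in at most two classes. In such a class, if $\delta\le\tau$, both her reports lie within $4\kappa$ of $y^*$. So $|b_i-f_i|=O(\min\{1,\delta/\tau\})=O(\eta)$.

Independently in each class, couple the nominees maximally, and confirm them with a common uniform number. The confirmed agents differ with probability at most
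$$\Big(\|b-b'\|_1+\sum_yb_y|e(y)-e'(y)|\Big)\Big/Q.$$
The sum of these bounds over all classes is $O(\pi\eta)$.

**(d) An agent deep inside an enclave.** Put $r_0=r_{10q}(x)$ and $s_0=r/100$. We show that, for all $s\ge0$,
$$\Pr[Z,\ Y>s\mid A]=O(\pi)\Big(\eta\,p(\min\{s,s_0\})+\frac{\min\{\delta,r_0\}}r\Big).\tag{8}$$
If $r_0>s_0$, the second term is at least $\eta/100$, and (b) and (c) suffice. So assume $r_0\le s_0$. Then $r_0=R_{10q}(x)$.

Let $I$ be the set of agents truthfully within $s_0$ of $x$. They have $g\le2s_0$ and $r_Q\ge99s_0$, so they are secluded and have $e=1$. Radii move by at most one rank, so also $e'=1$ on $I\setminus\{i\}$. Their cores lie within $3s_0$ of $x$, so they share one enclave, which we call *home*.

Use the notation of (c) for home. We have $d(x,y^*)\le2\kappa$, and so $r\le22\kappa$. If $\tau<\kappa$, then $r\le2\tau+g(x)\le2\tau+s_0$. In either case $\tau\ge r/22$, and therefore $b=1$ on $I$.

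Put $\xi=\sum_{y\ne i}|b_y-f_y|$. Fewer than $16q$ agents contribute, all within $3\kappa$ of $y^*$. Each of them satisfies
$$d(y,x)-r_0\le r_{8q}(y)\le r_{9q+1}(y)\le d(y,x)+r_0.$$
To see the first inequality, note that agents closer to $y$ than $d(y,x)-r_0$ are not among the at least $10q$ agents within $r_0$ of $x$. Both sets lie within $8\kappa$ of $y^*$, so the former has fewer than $6q$ agents. Truncation does not interfere, since $d(y,A)/4\ge17\kappa$. Now (4) gives
$$\xi=O(\min\{\delta,r_0\}/r).$$

Since $f_i\le1=b_i$, we have $\sum f\le\sum b+\xi$. In both cases of (7), and also when $\tau'=\tau$, it follows that
$$\sum_{y\ne i}(b_y-b'_y)^+\le2\xi,\qquad \sum b'\le\sum b+\xi.$$
So, counting "nobody" as a nominee, the probability that the truthful nominee is neither $i$ nor the primed nominee is at most $3\xi/Q$. If the truthful nominee is $i$, then $i\in T$ and $Z$ fails. A common nominee $y\neq i$ can be confirmed in just one profile only if $y\notin I$. By (6), this has probability $O(p(s_0)\eta/q)$.

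Finally, a discrepancy in another enclave or a split in a race has probability $O(\pi\eta)$, and is independent of home. For $Y>s$, home must nominate nobody within $\min\{s,s_0\}$ of $x$. This has probability $p(\min\{s,s_0\})$, and (8) follows.

**(e) Integration.** By Lemma 2.4 and $A\subseteq T$, we have $Y\le\beta r$. Integrate (8) from 0 to $a=\min\{\omega,\beta r\}$.

The function $p(\min\{s,s_0\})$ is nonincreasing, and $\eta a=O(\min\{\omega,\delta,s_0\})$. So the first term contributes $O(\pi J)$. The second contributes $O(\pi\min\{\omega,\delta,r_0\})$. This is also $O(\pi J)$, because $p\ge1/11$ on $[0,r_0)$.

Averaging over $A$ bounds the left side of the lemma by $O(J/q)$. Together with (a), this completes the proof. ◻

### 2.4 Strategyproofness

Keep the notation of Section 2.3, and let the agent's cost be capped at $\omega\in(0,\infty]$. Put $\nu=k/(2n)$, so that $\nu\ge C_0/(2q)$.

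Given $T$, the number $\mu=|T\cup U|$ is fixed. Step 5 misses a given set of $N$ remaining agents with probability
$$w(N)=\prod_{j=0}^{N-1}\frac{n-k-j}{n-\mu-j},$$
read as 0 when $N>n-k$. We have $w(N)\le(1-\nu)w(N-1)$. Since $\nu Q\ge1$, the function $(Q+N)w(N)$ is nonincreasing.

Let $w_0$ be the same product with $\mu=0$. For $N\le Q$,
$$w_0(N)\le w(N)\le(1+2\mu/n)^Qw_0(N)=O(w_0(N)).$$
Define the deterministic concave function
$$H(v)=\int_0^{\min\{v,\omega,R_Q(x)\}}w_0(N(s))\,ds,$$
and put $G=\mathbb E\,H(\min\{\delta,Y\})$. As $H$ is a nonnegative combination of functions $\min\{\omega',\cdot\}$, Lemma 2.5 gives
$$\mathbb E[\mathbf 1_ZH(Y)]=O(G/q).\tag{9}$$
Monotonicity and $Y\le\beta R_Q(x)$ give
$$\int_0^{\min\{\omega,Y\}}\Big(1+\frac{N(s)}Q\Big)w(N(s))\,ds=O(H(Y)).\tag{10}$$

We now bound the expected gain from lying, given $T$ and $T'$. If $i\in T$, her truthful cost is zero, so she gains nothing, and $H(Y)=0$. On $Z$, she gains at most her truthful cost, which is $O(H(Y))$ by (10).

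It remains to treat $T=T'$ with $i\notin T$. Fix $s<Y$, and let $B$ be the set of $N=N(s)$ agents truthfully within $s$ of $x$. Let $\varphi$ and $\varphi'$ be the probabilities that $U$ and $U'$ miss $B$. We claim that
$$|\varphi-\varphi'|=O(N/q^2)\min\{1,\delta/Y\}.\tag{11}$$

Fix the other keys. The partition into blocks is then determined by the block $\ell$ that contains $i$. Let $\varphi_\ell$ be the corresponding probability of missing $B$.

Passing from $\ell$ to $\ell+1$ swaps $i$ with one agent. If that agent is in $B$, the probability is unchanged. Otherwise let the two blocks have sizes $a_1,a_2$ and contain $n_1,n_2$ members of $B\setminus\{i\}$. Their factor in the product defining $\varphi_\ell$ changes by
$$\frac{|(a_1-n_1)-(a_2-n_2)|}{a_1a_2}\le\frac{n_1+n_2+|a_1-a_2|}{4Q^2}.$$
Every other agent always lies in one of two consecutive blocks, so she is counted for at most three values of $\ell$. The block size changes at most once. Thus $\sum_\ell|\varphi_\ell-\varphi_{\ell+1}|\le N/Q^2$.

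Agent $i$ lies in one of the first $\ell$ blocks exactly when she precedes a certain fixed agent $y$. This is decided by comparing her key with three numbers: the key of $y$, her own distance to the label of $y$, and her distance to the set of members of $T$ with lower index than that label.

Couple her two keys by a common multiplier in $[1,2]$. The lie moves her key by at most $2\delta$, and each of the three numbers by at most $\delta$. Her truthful key is uniform on an interval of length $Y$. So the probability of lying in the first $\ell$ blocks changes by $O(\min\{1,\delta/Y\})$. Summation by parts proves (11).

Under truth, no rep is within $s$ of $x$ with probability $\varphi w(N)$. Under the lie, this happens whenever $S'$ misses $B$. If $s<\delta$, it also happens when $S'\cap B=\{i\}$. That event has probability at least
$$\varphi'\big(w(N-1)-w(N)\big)\ge\nu\varphi'w(N).$$
Moreover, $\varphi'\ge1/2$ for $s<R_Q(x)$, since blocks have at least $2Q$ agents.

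Integrate over $s$, using (10), (11) and the concavity of $H$. The gain in this case is at most
$$O(1/q)\min\{1,\delta/Y\}H(Y)-\frac\nu2H(\min\{\delta,Y\})\le\Big(O(1/q)-\frac\nu2\Big)H(\min\{\delta,Y\}).$$
Combining the three cases with (9), the expected gain is at most
$$\Big(O(1/q)-\frac\nu2\Big)G\le\frac{O(1)-C_0/4}{q}\,G.$$
This is at most zero when $C_0$ is large, which proves Theorem 2.1. ◻

### 2.5 Lower Bounds

*Proof of Theorem 2.3, Item 1.* Choose an integer $\ell\ge4k$ with $k/\ell<\gamma$. The space has points $v_{j,a}$ for $j\in[n]$ and $a\in[\ell]$. It also has a point $z_D$ for each of the $h=\binom\ell k$ sets $D\subseteq[\ell]$ of size $k$. Points of the same kind are at distance 2. The distance from $v_{j,a}$ to $z_D$ is 3 if $a\in D$, and 1 otherwise. This is a metric.

Place each agent $j$ at $v_{j,a_j}$, with the $a_j$ independent and uniform. We move $h$ agents, one at a time, to the $h$ points $z_D$. Let $p_s$ be the probability, over the $a_j$ and the mechanism, that a moved agent is chosen after $s$ moves. Thus $p_0=0$.

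For move $s$, take an unmoved agent $j$ whose overall probability of being chosen is at most $k/(n-h)$. Her truthful expected cost is at least $2-p_{s-1}-2k/(n-h)$.

If she reports the next point $z_D$ instead, the outcome is independent of $a_j$. Her expected distance to any point $z_{D'}$ is $1+2k/\ell\le3/2$. So her expected cost is at most $2-p_s/2$. Strategyproofness gives
$$p_s\le2p_{s-1}+4k/(n-h).$$
Since $h$ does not depend on $n$, we get $p_h\to0$ as $n\to\infty$.

By the law of large numbers, with probability tending to 1 every $z_D$ has at least $\lceil(1-\gamma)n\rceil$ agents within distance 1. So for large $n$, some such profile has an outcome with no moved agent. The values $a_j$ of its $k$ reps lie in some $D$. The agent at $z_D$ is then at distance 3 from every rep. ◻

*Proof of Item 2.* We first make the mechanism depend only on distances, in the manner of Ramsey arguments for local algorithms [16]. We use the following theorem of Nešetřil [17]. For finite linearly ordered metric spaces $F$ and $W$, and any finite number of colors, there is a finite linearly ordered metric space $X$ such that every coloring of the copies of $F$ in $X$ is constant within some copy of $W$. Here copies preserve both order and distance.

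Fix an integer $D>\max\{2,2\alpha\}$. Let $\mathcal M$ be the set of metrics on $[n]$ with nonzero distances in $\{2,\dots,D\}$. Whenever distinct $\rho,\rho'\in\mathcal M$ differ only in row $i$, realize both on $n+1$ points. To do so, put the two versions of $i$ at distance $\max_j|\rho(i,j)-\rho'(i,j)|$, and order the points by agent index. Let $W$ be the disjoint union of these spaces, at mutual distance $D$.

Apply the theorem once for each member of $\mathcal M$, coloring profiles by the set chosen. In the resulting finite space, any deterministic strategyproof mechanism induces a map $\rho\mapsto S(\rho)$ on $\mathcal M$ under which no change of an agent's own row benefits her.

Whether $i$ is chosen does not depend on row $i$. Indeed, suppose two rows differ by at most 1 in each entry. If she were chosen under only one, she could lower her cost from at least 2 to 1. Every row reaches the constant row $D$ by repeatedly adding 1 to all its entries below $D$, and each such step preserves the triangle inequality.

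Next, an unchosen agent $i$ cannot change the outcome. Let $\rho_0$ be $\rho$ with row $i$ constant at $D$, and suppose $j\in S(\rho)\setminus S(\rho_0)$. Obtain $\rho_1$ from $\rho_0$ by lowering the distance between $i$ and $j$ to $D-1$. At $\rho_1$, agent $i$ is unchosen, and she can secure cost $D-1$ by reporting her row of $\rho$. Hence $j\in S(\rho_1)$. But $\rho_0$ and $\rho_1$ differ only in row $j$, which contradicts the previous paragraph. So $S(\rho)\subseteq S(\rho_0)$, and the two sets are equal because both have size $k$.

Now start with all distances equal to $D$. Move the $n-k$ unchosen agents, one at a time, to mutual distance 2, keeping them at distance $D$ from the reps. The outcome never changes. Each of them ends with $R_{n-k}\le2$ and cost $D>2\alpha$. ◻

*Proof of Item 3.* This is the familiar incentive to claim a scarce feature [9]. An agent's cost is her probability of not being chosen. Let $p(j\mid F)$ be the probability that $j$ is chosen when $F$ is the set reporting the first value. Strategyproofness gives $p(j\mid\{i\})\ge p(j\mid\{i,j\})$ for $j\ne i$. Summing over ordered pairs gives $n\ge\binom n2$, which is false for $n\geq4$. ◻

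## 3 CONCLUSION

Once neighborhoods are enlarged by a constant factor, fairness in every outcome is compatible with strategyproofness in expectation and with balanced loads, in every metric space. Working within groups adds exact quotas on a public property and gives each agent a rep with her own value. For general metric spaces, incentives move the threshold for the distance ratio to 3.

Our constant $C$ is large, and Theorem 2.1 improves on a uniform lottery only when $k>C$. We make no claim about running time. It remains open whether a strategyproof mechanism can achieve a finite ratio at size exactly $\lceil n/k\rceil$. It would also be interesting to handle several properties at once, and to remove the sum over groups from Theorem 2.2 when quotas are proportional.
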